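# Tight Bounds on the Size of Message Set for Optimal Memoryless Communication Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents without memory can coordinate over time by keeping information in the messages they exchange. Kasai, Kobayashi and Shinohara studied this mechanism, *Signal Learning with Messages* (SLM), in deterministic Dec-POMDPs with communication. They gave $K$ messages per agent as a sufficient size for optimality, where at most $K$ states share an observation.

We determine the worst-case size for $n$ agents with at most $A$ actions each, over an infinite discounted horizon. For $n\ge3$ it is $\Theta\big((K/(1+\log_AK))^{1/(n-1)}\big)$, with absolute constants. For fixed $n$ we also obtain the exact leading constant, both when $A=K^{o(1)}$ and when the action sets are unrestricted. For two agents the answer is exactly $K+1$, even with binary actions, which corrects the earlier bound by one.

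## 1 Introduction

In Multi-Agent Reinforcement Learning, a designer who lets agents learn their own communication code must first choose the size of the message set. If it is too small, no optimal policy can be represented. If it is too large, the policy tables are needlessly big.

Kasai et al. introduced Signal Learning [1] and its extension SLM [2]. An agent on SLM chooses its actions and messages from its last observation and the last messages of the other agents. The main theorem of [3] (Theorem 2 there) states that SLM attains the optimal value of a deterministic problem with $K$ messages per agent. Its argument, written for two agents, lets each message identify the global state for its receiver. No matching lower bound is given.

Several other studies are related. Goldman and Zilberstein [4, 5] introduced the underlying model and showed that exchanging observations is optimal under joint full observability and constant message cost. Dolev et al. [6] study stateless processors that keep counters and other data in circulating messages, an idea we also use. Their processors compute functions of fixed inputs. More recent work treats the least recurrent memory for imitating an expert [7], the trade-off between memory and communication rates [8], and the synthesis of safe communication tables of minimum usage [9]. We know of no later improvement of the bound in [3].

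In this paper, we determine the least size $q^*$ that works for all problems with parameters $n,K,A$.

| Agents | Actions | Minimum required size $q^*$ |
|---|---|---|
| $n=2$ | any $A\ge2$ | $K+1$ |
| any $n\ge3$ | any $A\ge2$ | $\Theta\big((K/(1+\log_AK))^{1/(n-1)}\big)$ |
| fixed $n\ge3$ | $A=K^{o(1)}$ | $(1+o(1))\big((n-1)K/\log_AK\big)^{1/(n-1)}$ |
| fixed $n\ge3$ | $A\ge K$ | $(1+o(1))K^{1/(n-1)}$ |

For example, three agents with binary actions need about $\sqrt{2K/\log_2K}$ messages instead of $K$. Each agent then receives only $o(K)$ different joint messages, so it cannot in general identify the state. None of the bounds depends on the number of states or observations.

The proofs use several classical ideas. The link between side information and coloring is due to Witsenhausen [10]. Matching a counting bound by storing data in blocks is in the spirit of Shannon [11] and Lupanov [12]. Section 4.5 uses dependent and bitwise rounding [13, 14], and its use of weakly correlated matchings is inspired by Kahn [15].

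Sections 2 and 3 recall the model and the policies. Section 4 proves the bounds, Section 5 discusses their scope, and Section 6 concludes.

## 2 Dec-POMDP-Com

We use the deterministic case, defined in [3], of the Decentralized Partially Observable Markov Decision Process with Communication [4].

**Definition 1 (Deterministic Dec-POMDP-Com).** *A deterministic Dec-POMDP-Com consists of*

- *agents $1,\dots,n$, where $n\ge2$, and a finite state set $S$ with initial state $s_0$;*
- *finite sets $A_i$, $\Omega_i$ and $M_i$ of actions, observations and messages of agent $i$;*
- *a transition mapping $f^{trn}:S\times\prod_iA_i\to S$ and observation mappings $f_i:S\to\Omega_i$;*
- *a reward function $R$, a discount factor $\gamma\in[0,1)$ and a constant message cost.*

The constant cost does not affect optimality, so we omit it. On the *standard definition* of policies, each agent may use its whole history of observations and received messages.

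**Definition 2 (Value of a Joint Policy).** *The value of a joint policy with run $s_0,\boldsymbol a_0,s_1,\boldsymbol a_1,\dots$ is $\sum_{t\ge0}\gamma^tR(s_t,\boldsymbol a_t,s_{t+1})$. The policy is* optimal *if no joint policy on the standard definition has a greater value.*

Finite horizons are treated in Section 5.

**Definition 3 ($(n,K,A)$-Problem).** *Let $K,A\ge2$. An $(n,K,A)$-problem is a deterministic Dec-POMDP-Com with $n$ agents such that $|A_i|\le A$ and $|f_i^{-1}(o)|\le K$ for all $i$ and all $o\in\Omega_i$.*

## 3 Signal Learning with Messages

Each agent broadcasts one message per step and does not receive its own. We write $\boldsymbol m_{-i}$ for a joint message $\boldsymbol m$ without its $i$-th component.

**Definition 4 (Local Policy on SLM).** *A local policy on SLM is a pair of mappings $\delta_i^A,\delta_i^M$ from $\Omega_i\times\prod_{j\ne i}M_j$ to $A_i$ and $M_i$, respectively. They are executed by*

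$$a_{t,i}=\delta_i^A\big(f_i(s_t),\boldsymbol m_{t,-i}\big),\qquad m_{t+1,i}=\delta_i^M\big(f_i(s_{t+1}),\boldsymbol m_{t,-i}\big).\tag{1}$$

This is the order of events in Algorithm 1 of [3]. The initial joint message $\boldsymbol m_0$ is fixed. Its value is immaterial, since each $M_i$ can be relabeled.

**Definition 5 (Minimum Required Size).** *A size $q$ is* sufficient *for $(n,K,A)$ if every $(n,K,A)$-problem with $|M_1|=\dots=|M_n|=q$ has an optimal joint policy on SLM. The least sufficient size is denoted by $q^*(n,K,A)$.*

Every larger size is also sufficient, since messages may be left unused.

## 4 Theoretical Analysis

This section proves the following theorem.

**Theorem 1.** *Let $K,A\ge2$.*

*(a) $q^*(2,K,A)=K+1$.*

*(b) There is an absolute constant $C$ such that, for all $n\ge3$,*

$$Q\le q^*(n,K,A)\le CQ,\qquad\text{where } Q:=\Big(\frac{K}{1+\log_AK}\Big)^{1/(n-1)}.$$

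*(c) For fixed $n\ge3$ and $K\to\infty$,*

$$q^*(n,K,A)\sim\begin{cases}\big((n-1)K/\log_AK\big)^{1/(n-1)}&\text{if }A=K^{o(1)},\\ K^{1/(n-1)}&\text{if }A\ge K.\end{cases}$$

Besides the usual Chernoff and Hoeffding inequalities, we use three known results.

- **König's theorem [16].** A bipartite multigraph of maximum degree at most $\Delta$ has a proper edge coloring with $\Delta$ colors.
- **The local lemma [17].** Let finitely many events be determined by independent random variables. Suppose that each has probability at most $p$ and shares variables with at most $d\ge1$ others. If $4pd\le1$, then some outcome avoids all the events.
- **The Pippenger–Spencer theorem [18], in the form of Kahn [19].** For all $k$ and $\varepsilon>0$ there is $\eta>0$ such that the following holds for large $\Delta$. Suppose that a hypergraph has edges of size at most $k$, degrees at most $\Delta$ and codegrees at most $\eta\Delta$. Then it has a proper edge coloring with at most $(1+\varepsilon)\Delta$ colors. Here a codegree is the number of edges containing two given vertices.

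### 4.1 Optimal Runs and Edge Colorings

The centralized, fully observed problem is a finite discounted MDP, so it has an optimal stationary deterministic policy [20]. Fix its run $(s_t,\boldsymbol a_t)_{t\ge0}$. There are $\ell_0<N$ such that $s_0,\dots,s_{N-1}$ are distinct and the run has period $N-\ell_0$ from time $\ell_0$ on. Any joint policy on SLM that follows this run is optimal.

For each agent $i$, let $G_i$ be the following bipartite multigraph on two copies of $\Omega_i$. Its edges are the times $t=0,\dots,N-1$, and edge $t$ joins $f_i(s_t)$ on the left to $f_i(s_{t+1})$ on the right. Left degrees are at most $K$ and right degrees are at most $K+1$.

**Lemma 1.** *Suppose that there are joint messages $\boldsymbol m_0,\dots,\boldsymbol m_{N-1}$ such that, for every $i$, the map $t\mapsto\boldsymbol m_{t,-i}$ is a proper edge coloring of $G_i$. Then there is an optimal joint policy on SLM.*

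*Proof:* Put $\boldsymbol m_N:=\boldsymbol m_{\ell_0}$, and define the policy by (1) for $t<N$. Properness at left vertices ensures that no entry of $\delta_i^A$ is defined twice. Properness at right vertices does the same for $\delta_i^M$. With the other entries arbitrary, the policy follows the run. ■

**Lemma 2.** *A size $q$ is sufficient if $q^{n-1}\ge2nK$.*

*Proof:* Each time $t$ is adjacent, in at least one $G_i$, to at most $n(2K-1)$ other times. There are $q^{n-1}$ vectors in $\mathbb Z_q^n$ with coordinate sum zero. Assign them greedily so that adjacent times get different vectors. Two different zero-sum vectors still differ after any one coordinate is deleted, so Lemma 1 applies. ■

### 4.2 Two Agents

All our lower bounds use problems of the following kind.

**Definition 6 (Forced-Run Problem).** *Each state has a successor and a prescribed joint action. That action gives reward 1 and leads to the successor. Any other joint action gives reward 0 and leads to an additional absorbing state, which has reward 0 and an observation of its own. The discount factor is $1/2$.*

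A joint policy is optimal in such a problem exactly when it always takes the prescribed action.

*Proof of Theorem 1(a):* By König's theorem, $G_1$ and $G_2$ can be edge colored with $K+1$ colors. Let $m_{t,2}$ be the color of $t$ in $G_1$ and $m_{t,1}$ its color in $G_2$. Lemma 1 gives the upper bound.

For the lower bound, take the forced-run problem

$$0\to1\to2\to\dots\to K\to K+1\to1.$$

Both agents observe $X$ in states $1,\dots,K$, and $Y$ in states $0$ and $K+1$. Both must take action 1 in states $K$ and $K+1$, and action 0 elsewhere. This is a $(2,K,2)$-problem.

Suppose that it has an optimal policy on SLM with $K$ messages per agent. For $\{i,j\}=\{1,2\}$ and $m\in M_i$, define the *delay*

$$d_i(m):=\begin{cases}0&\text{if }\delta_j^A(X,m)=1,\\1+d_j\big(\delta_j^M(X,m)\big)&\text{otherwise,}\end{cases}$$

with value $\infty$ if the recursion does not stop. By backward induction, whenever the run is in a state $s\in\{1,\dots,K\}$, both current messages have delay $K-s$. Hence each $M_i$ consists of exactly one message of each delay $0,\dots,K-1$.

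Let $m$ be the current message of agent 1 when the run is in state $0$ or $K+1$. The next state is 1, so $\delta_2^M(X,m)$ has delay $K-1$. Thus $d_1(m)\in\{0,K\}$, and $m$ must be the unique message of delay 0. Agent 2 therefore has the same input $(Y,m)$ in states $0$ and $K+1$. It must act differently in these states, a contradiction. ■

### 4.3 A Lower Bound for Any Number of Agents

**Theorem 2.** *If $q$ is sufficient for $(n,K,A)$, then $K\le q^{n-1}(\log_Aq+1)$. If moreover $A\ge K$, then $K\le q^{n-1}$.*

*Proof:* Consider forced-run problems on a cycle of $K$ states, all with the same observation $X$. There are $A^{nK}$ ways to prescribe the joint actions. The action sequence of an optimal policy is determined by its entries for $X$, and these can be chosen in $(Aq)^{nq^{n-1}}$ ways. Hence $A^{nK}\le(Aq)^{nq^{n-1}}$, which is the first claim.

If $A\ge K$, prescribe $K$ different actions for agent 1. That agent must then receive $K$ different joint messages. ■

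### 4.4 Attaining the Counting Bound

The next theorem matches the leading term of the first bound in Theorem 2.

**Theorem 3.** *Let $n\ge3$, $q\ge2$ and $\Lambda:=\lceil\log_2q\rceil$. Then $q$ is sufficient if*

$$K\le q^{n-1}\big(\log_Aq-9n^2\log_A(A\Lambda)\big).\tag{2}$$

In the construction, one message carries a block of future joint actions and the other $n-1$ messages carry an address. When the block runs out, one agent uses the address and its observation to look up the next block. At all other times the agents pass the data on by a fixed rule, which occupies only a small part of their tables.

**Parameters.** Assume (2), and take logarithms to base 2. Put $z:=A\Lambda$ and $E:=n^2\log z$. Then $\Lambda\ge\log q>9E\ge9n^2$. Define

$$h:=\lfloor\log q-4n\log z\rfloor,\qquad b:=\lfloor q/2^h\rfloor-2z^{3n}+1,\qquad L:=\Big\lfloor\frac{h-5E}{n\log A}\Big\rfloor,$$

and put $H:=2^{h(n-1)}$ and $B:=b^{n-1}$. Since $z^{4n}\le q/2^h<2z^{4n}$, we have $b\ge(1-2z^{-n})q/2^h$. Consequently

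$$b\le2z^{4n},\qquad B\ge\Lambda^{24},\qquad HB\ge(1-1/\Lambda)\,q^{n-1}.$$

Since $5n+1\le2n^2$, we have $nL\log A\ge\log q-7E>2E$. Thus $L\ge6$, and clearly $nL\le\Lambda$. By (2),

$$\frac K{nL}\le q^{n-1}\,\frac{\log q-9E}{\log q-7E}\le(1-18/\Lambda)\,q^{n-1},$$

and therefore

$$\frac{(1+1/\Lambda)K}{nLH}\le(1-2/\Lambda)B.\tag{3}$$

In this subsection we identify the agents with $\mathbb Z_n$.

**Definition 7 (Schedule).** *A schedule is an infinite set of times, called* checkpoints, *which contains 0 and whose consecutive gaps lie in $[5,L+4]$. Each checkpoint $u$ has a* reader *$\pi_u\in\mathbb Z_n$, a vector $\xi_u\in\{0,1\}^{n-1}$ and an* index *$e_u\in\{1,\dots,b\}^{n-1}$.*

*The* address *of $u$ is $x_u=(x_{u,1},\dots,x_{u,n-1})$, where $x_{u,k}\in\{0,1\}^h$ lists the $k$-th bits of $\xi$ at $u$ and at the next $h-1$ checkpoints.*

There are $H$ addresses and $B$ indices. Each address is obtained from the previous one by shifting one new bit into each of its words.

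**Lemma 3.** *There are $\ell$, $P$ and a schedule with the following properties.*

1. *The run and the schedule both have period $P$ from time $\ell$ on.*
2. *If distinct checkpoints $u,v<\ell+P$ have the same reader $i$, the same address and the same index, then $f_i(s_u)\ne f_i(s_v)$ and $f_i(s_{u+1})\ne f_i(s_{v+1})$.*

*Proof:* Put $W:=nL\Lambda$, so that $h(L+4)\le W\le\Lambda^2$. Let $\ell:=\ell_0+2W$, and let $P$ be the least multiple of $N-\ell_0$ that is at least $2W$. Then $\ell+P\le N+4W$. Cut each of $[0,\ell)$ and $[\ell,\ell+P)$ into intervals, called *frames*, with lengths in $[2W,4W)$. Denote the frames in order by $F_0,F_1,\dots$.

*Random choices.* In each frame $F_j$ choose an anchor $v_j$ uniformly among its first $W$ times, except that $v_0=0$. Choose a uniform $\xi_t$ for every time $t$. All these choices are independent. Then repeat the frames of $[\ell,\ell+P)$, together with their choices, periodically.

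The checkpoints are 0, with reader 0, and the times $v_j-kL\ge v_{j-1}+5$ for $j\ge1$ and $k\ge0$, with reader $k\bmod n$. All gaps lie in $[5,L+4]$. Every time in $F_j$ exceeds $v_{j-1}+5$, so the checkpoints and readers in $F_j$ depend only on $v_j$ and $v_{j+1}$. In particular they are periodic from time $\ell$ on. The addresses in $F_j$ depend only on the choices in $F_j,F_{j+1},F_{j+2}$.

*Expected loads.* Call $t$ *ordinary* if $t\le N-2$ and $t$ lies neither in the first frame nor in the last two frames of $[0,\ell+P)$. At most $16W$ times below $\ell+P$ are not ordinary.

An ordinary $t\in F_j$ can be a checkpoint with reader $i$ in only two ways:

- $v_j\ge t$ and $v_j\equiv t+iL\pmod{nL}$;
- $v_j<t$ and $v_{j+1}\equiv t+iL\pmod{nL}$.

The total probability is at most

$$\frac{\Pr(v_j\ge t)}{nL}+\frac1W+\frac{\Pr(v_j<t)}{nL}=\frac{1+1/\Lambda}{nL}.$$

Given the anchors, the address of an ordinary checkpoint is uniform.

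Fix an agent $i$, an address $x$, an observation $o$ and $\sigma\in\{0,1\}$. Let $X$ count the ordinary checkpoints $u$ with reader $i$, address $x$ and $f_i(s_{u+\sigma})=o$. At most $K$ ordinary times satisfy the last condition. So (3) gives $\mathbb EX\le\mu:=(1-2/\Lambda)B$.

*Concentration.* Each frame contributes at most $4W$ to $X$. The contributions of frames whose numbers are congruent modulo 3 are independent. Hölder's inequality over the three classes, as in [21], gives

$$\mathbb E\exp(\zeta X)\le\exp\Big(\mu\,\frac{\exp(12W\zeta)-1}{12W}\Big)\qquad(\zeta>0).$$

The Chernoff calculation then yields

$$\Pr\big(X>(1+1/\Lambda)\mu\big)\le\exp\Big(-\frac{\mu}{36W\Lambda^2}\Big)\le\exp(-\Lambda^{19}).$$

Each such event involves at most $3K$ frames, and each frame is involved in at most $24nWH$ events. Since $72nWKH\le\Lambda^5q^{2n}\le\exp(\Lambda^2)$, the local lemma gives an outcome in which every $X$ is at most $(1-1/\Lambda)B$. As $16W\le B/\Lambda$, the counts remain at most $B$ when all checkpoints below $\ell+P$ are included.

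*Indices.* For each $i$ and $x$, form a bipartite multigraph whose edges are the checkpoints $u<\ell+P$ with reader $i$ and address $x$. Edge $u$ joins $f_i(s_u)$ on the left to $f_i(s_{u+1})$ on the right. The maximum degree is at most $B$, so König's theorem gives a proper edge coloring by the $B$ indices. Let $e_u$ be the color of $u$, and extend the indices periodically. ■

*Proof of Theorem 3:* Take the schedule of Lemma 3. We specify the messages along the run, and then show that a policy on SLM produces them.

*Holders.* We extend the readers to a *holder* $\pi_t$ for every time $t$. For consecutive checkpoints $u<u'$, put

$$\pi_{u+1}:=\pi_u,\qquad\pi_{u+2}:=\pi_u+1,\qquad\pi_{u'-1}:=\pi_{u'}.$$

There are at least two steps from $u+2$ to $u'-1$, and $n\ge3$. So we can fill in the remaining holders in such a way that the holder changes at each of these steps. We do so by a fixed rule that depends only on $\pi_u$, $\pi_{u'}$ and $u'-u$. Then $\pi_{t+1}\ne\pi_t$ whenever neither $t$ nor $t+1$ is a checkpoint. For $u<t<u'$, put $x_t:=x_{u'}$.

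*Instructions.* The *instruction* $J_t$ lists $\boldsymbol a_t$, $\pi_t$ and $\pi_{t+1}$, and says which of $t,t+1$ are checkpoints. If $t$ is a checkpoint, it also lists the $n-1$ bits that are shifted into $x_t$ to give $x_{t+1}$. There are at most $A^nn^22^{n+1}\le z^n$ instructions.

*Blocks.* For $u<t<u'$, the *block* $y_t$ lists

$$t-u,\quad u'-u,\quad\pi_u,\quad\pi_{u'},\quad\boldsymbol a_{u+1},\dots,\boldsymbol a_{u'+1},\quad e_{u'},$$

and the $n-1$ bits in $J_{u'}$. The number of blocks is at most

$$\Lambda^2n^2A^{n(L+5)}(2b)^{n-1}\le A^{nL}z^{5n^2}\le2^h,$$

so a fixed encoding writes each block as an $h$-bit word. The block $y_t$ determines $J_t,\dots,J_{u'+1}$. If $t+1<u'$, it also determines $y_{t+1}$.

*Messages.* A message is an $h$-bit word together with a *tag*. A tag is a number in $\{1,\dots,b\}$, the symbol $\star$, or a possibly empty list of at most three instructions. The number of messages is at most

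$$2^h\big(b+2+z^n+z^{2n}+z^{3n}\big)\le q.$$

Fix a permutation $\tau$ of $\{1,\dots,n-1\}$ without fixed points. The joint message $\boldsymbol m_t$ is as follows.

| Time $t$ | Holder $\pi_t$ | Agent $\pi_t+k$, for $1\le k<n$ |
|---|---|---|
| checkpoint | $(0^h,(J_t,J_{t+1}))$ | $(x_{t,\tau(k)},e_{t,k})$ |
| directly after a checkpoint | $(y_t,\star)$ | $(x_{t,k},(J_t))$ |
| any other time | $(y_t,\star)$ | $(x_{t,k},(J_t,J_{t+1},J_{t+2}))$ |

There is one exception: in the last row, the previous holder $\pi_{t-1}$ sends the empty list as its tag.

*The policy.* The tags in $\boldsymbol m_{t,-i}$ tell agent $i$ which of the following four cases holds. In each case we show how it obtains $a_{t,i}$ and $m_{t+1,i}$.

1. **One tag is $\star$.** Then $t$ is not a checkpoint and $i\ne\pi_t$. The agent reads $y_t$, so it knows $J_t$ and hence its action.
   - If $t+1$ is a checkpoint, write $i=\pi_t+k$. The agent copies $x_{t,\tau(k)}$ from agent $\pi_t+\tau(k)\ne i$, and takes $e_{t+1,k}$ from $y_t$.
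   - If $t+1$ is not a checkpoint and $i=\pi_{t+1}$, it sends $(y_{t+1},\star)$.
   - Otherwise write $i=\pi_{t+1}+k$. It copies $x_{t,k}$ from agent $\pi_t+k\ne i$, and takes $J_{t+1},J_{t+2},J_{t+3}$ from $y_t$.

2. **All tags are lists.** Then $t$ is not a checkpoint and $i=\pi_t$. At most one of the $n-1\ge2$ lists is empty, so the agent knows $J_t$.
   - If $t+1$ is a checkpoint, then $t-1$ is not. So the agent also knows $J_{t+1}$ and $J_{t+2}$, which form its next tag.
   - Otherwise write $i=\pi_{t+1}+k$, where $k\ne0$. It copies $x_{t,k}$ from agent $\pi_t+k$ and attaches the empty list.

3. **The tags include both a list and a number.** Then $t$ is a checkpoint and $i=\pi_t+k$ with $k\ne0$. The agent reads $J_t$ and $J_{t+1}$, and it receives $x_{t,k}$ from agent $\pi_t+\tau^{-1}(k)\ne i$. It shifts in the bit given by $J_t$ and sends $(x_{t+1,k},(J_{t+1}))$.

4. **All tags are numbers.** Then $t$ is a checkpoint with reader $i$, and $\boldsymbol m_{t,-i}$ encodes exactly $(x_t,e_t)$. We set
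$$\delta_i^A\big(f_i(s_t),\boldsymbol m_{t,-i}\big):=a_{t,i},\qquad\delta_i^M\big(f_i(s_{t+1}),\boldsymbol m_{t,-i}\big):=(y_{t+1},\star).$$

The rules in cases 1–3 are functions of the received messages alone. In case 4, Lemma 3 shows that no entry is set twice by checkpoints below $\ell+P$. These entries depend only on the run and the schedule from time $t$ on, so later checkpoints repeat them by periodicity. The policy is therefore well defined, and by induction on $t$ it follows the run. ■

### 4.5 Unrestricted Action Sets

We now remove the factor $2n$ from Lemma 2. The auxiliary notation of Section 4.4 is no longer in force.

**Theorem 4.** *For fixed $n\ge3$, we have $q^*(n,K,A)\le(1+o(1))K^{1/(n-1)}$ as $K\to\infty$, uniformly in $A$.*

We will color all the $G_i$ at once by the Pippenger–Spencer theorem. Parallel edges obstruct this, since they create large codegrees. We first separate the large parallel classes from the other edges.

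Fix $0<\varepsilon<1/4$, and let $K$ be large in terms of $n$ and $\varepsilon$. Put

$$D:=\frac{K+1}{1-2\varepsilon},\qquad\lambda:=\lceil\log_2D\rceil,\qquad\theta:=\lambda^{-4}.$$

Let $k$ be the least integer with $2^{-k}\le\varepsilon\theta$, and put $r:=(2\lambda^4)^k$. Then $k=O(\log\lambda)$, $r\to\infty$ and $r=D^{o(1)}$.

Consider one multigraph $G_i$. For a pair $uv$ of adjacent vertices, let $x_{uv}D$ be the number of edges joining them. Call the pair *heavy* if $x_{uv}\ge\theta$, and *light* otherwise. Let $\Gamma(u)$ be the set of $v$ such that $uv$ is light.

For a heavy pair, let $w_{uv}$ be $x_{uv}$ rounded up to a multiple of $2^{-k}$. Then $w_{uv}\le(1+\varepsilon)x_{uv}$. Hence the *slack* $p_u:=1-\sum_vw_{uv}$, where the sum is over heavy pairs, satisfies

$$p_u\ge\varepsilon+\sum_{v\in\Gamma(u)}x_{uv}.\tag{4}$$

**Lemma 4.** *There are matchings $Z_c$, $c\in\mathbb Z_r$, consisting of heavy pairs, such that:*

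1. *each heavy pair $uv$ lies in exactly $w_{uv}r$ of them;*
2. *for each light pair $uv$, at least $(1-\varepsilon)p_up_vr$ of them cover neither $u$ nor $v$;*
3. *for all $u$ and $c$, the sum of $x_{uv}/p_v$ over the $v\in\Gamma(u)$ not covered by $Z_c$ is at most $p_u$.*

*Proof:* We maintain a list of weightings of the heavy pairs, starting with $w$ alone. At the start of stage $j=k,k-1,\dots,1$, all weights and slacks in the list are nonnegative multiples of $2^{-j}$.

Take a weighting $w'$ in the list, with slacks $p'_u$. Call a heavy pair *odd* if its weight is an odd multiple of $2^{-j}$. At each vertex, group the incident odd pairs in twos, leaving at most one over. This splits the odd pairs into open and closed trails. The closed trails have even length because the graph is bipartite.

Independently on each trail, add $+2^{-j}$ and $-2^{-j}$ alternately, starting with a uniformly random sign. Let $d_u$ be the resulting change in the slack of $u$. It is zero unless $u$ is an end of an open trail. In that case $d_u=\pm2^{-j}$, and $p'_u$ is an odd multiple of $2^{-j}$. Thus all weights and slacks become nonnegative multiples of $2^{-(j-1)}$.

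For $u,v$ on opposite sides we have $\mathbb E\,d_ud_v\ge0$. Indeed, $d_u$ and $d_v$ are independent with mean zero unless $u,v$ are the two ends of one trail. Such a trail has odd length, so then $d_u=d_v$.

Make $\lambda^4$ independent draws of all the signs. We require that

- for each light pair $uv$, the average of $d_ud_v$ over the draws is at least $-1/\lambda$;
- for each $u$ and each draw, $\big|\sum_{v\in\Gamma(u)}x_{uv}d_v/p_v\big|\le1/\lambda$.

In the last sum, the coefficients of the independent signs have absolute value at most $2\theta/\varepsilon$ each and at most $1/\varepsilon$ in total. By Hoeffding's inequality, each requirement of either kind fails with probability at most $2\exp(-\varepsilon^2\lambda^2/4)$. A sign affects at most two slacks, so each requirement shares signs with $O(D^2)$ others. By the local lemma, some draws meet all the requirements.

Replace $w'$ by the $2\lambda^4$ weightings given by these draws and by their sign reversals. Their average is $w'$. For a light pair $uv$, the average product of the new slacks is at least $p'_up'_v-1/\lambda$. In each new weighting, the quantity $\sum_{v\in\Gamma(u)}x_{uv}p'_v/p_v$ has grown by at most $1/\lambda$.

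After $k$ stages we have $r$ integer weightings with nonnegative slacks. These are matchings, and their slacks indicate the uncovered vertices. Property 1 holds because averages were preserved. Since $k/\lambda\le\varepsilon^3$, properties 2 and 3 follow from (4). ■

*Proof of Theorem 4:* Apply Lemma 4 to each $G_i$. For each time $t<N$ and each $i$, independently choose a label $c_i(t)\in\mathbb Z_r$ as follows. If edge $t$ lies on a heavy pair of $G_i$, choose uniformly among the $c$ for which $Z_c$ contains that pair. Otherwise choose uniformly among the $c$ for which $Z_c$ covers neither end of $t$.

Fix a vertex $u$ of $G_i$ and a label $c$. If $Z_c$ covers $u$ by a pair $uv$, then the only edges at $u$ that can get label $c$ lie on that pair. Their expected number is $x_{uv}D/(w_{uv}r)\le D/r$. If $Z_c$ does not cover $u$, then only edges on light pairs can get label $c$. By properties 2 and 3, their expected number at $u$ is at most $D/((1-\varepsilon)r)$.

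Next, independently for each $t$, choose a matrix $g(t)\in\mathbb Z_r^{n\times n}$ uniformly subject to

$$\sum_{j\ne i}g_{ji}(t)=c_i(t)\qquad(i=1,\dots,n).$$

Let $g_{-i}(t)$ be this matrix without row $i$, and put $\rho:=r^{n(n-1)}$. Note that $g_{-i}(t)$ determines $c_i(t)$. Given the labels, $g_{-i}(t)$ is uniform over the $\rho/r$ values that satisfy the $i$-th constraint, because the other constraints merely determine the off-diagonal entries of row $i$. The entry $g_{ii}(t)$ is uniform and independent of $g_{-i}(t)$.

Form a hypergraph with one hyperedge for each $t$. For every $i$, this hyperedge contains the vertex $(i,u,g_{-i}(t))$ for the left end $u$ of $t$ in $G_i$. If $t$ lies on a light pair of $G_i$, it contains the corresponding vertex for the right end as well. Add a private vertex to each hyperedge to make the hyperedges distinct. Their sizes are at most $2n+1$.

Put $\Delta:=D/((1-\varepsilon)\rho)=D^{1-o(1)}$. For the non-private vertices, the following bounds hold.

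- Every expected degree is at most $\Delta$, by the estimates above.
- Two vertices belonging to different agents $i,j$ have expected codegree at most $\Delta/r$, since the vertex of $j$ prescribes $g_{ii}(t)$.
- Two vertices belonging to the same agent can share a hyperedge only if they come from a light pair. By property 2, their expected codegree is at most $\theta\Delta/\varepsilon^2$.

Each degree and codegree is a sum of at most $D$ independent indicators. It exceeds its mean by $D^{2/3}=o(\Delta)$ with probability at most $\exp(-2D^{1/3})$. The choices for one $t$ affect at most $(2n\rho)^2$ of these sums. By the local lemma, there is an outcome with all degrees at most $(1+o(1))\Delta$ and all codegrees $o(\Delta)$. By the Pippenger–Spencer theorem, this hypergraph has a proper edge coloring with at most $(1+\varepsilon)\Delta$ colors.

Let $b:=\lceil((1+\varepsilon)\Delta)^{1/(n-1)}\rceil$, and represent the colors by distinct zero-sum vectors in $\mathbb Z_b^n$. Let $m_{t,j}$ consist of row $j$ of $g(t)$ and coordinate $j$ of the color of $t$.

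We check the hypothesis of Lemma 1. Suppose that $t\ne t'$ share an end $u$ in $G_i$ and that $g_{-i}(t)=g_{-i}(t')$. Then they have the same label $c$ in $G_i$. If $Z_c$ covers $u$, they lie on the same heavy pair. Otherwise both lie on light pairs. In either case their hyperedges meet, so their colors differ in some coordinate other than $i$. Hence $\boldsymbol m_{t,-i}\ne\boldsymbol m_{t',-i}$.

Thus $q=r^nb$ is sufficient, and

$$q^{n-1}=\rho\,b^{n-1}=(1+o(1))\frac{1+\varepsilon}{(1-\varepsilon)(1-2\varepsilon)}K.$$

Since $\varepsilon$ is arbitrary, the theorem follows. ■

### 4.6 The Minimum Required Size

*Proof of Theorem 1(b):* Note that $1\le Q\le K$. If a sufficient size $q$ is at most $K$, then Theorem 2 gives $K\le q^{n-1}(1+\log_AK)$. This proves the lower bound.

For the upper bound, let $q\ge2$ and $y:=1+\log_Aq$. We have $\lceil\log_2q\rceil\le yA$, so

$$\log_A\big(A\lceil\log_2q\rceil\big)\le2+\log_2y\le3\sqrt y-1.$$

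If $\sqrt y\ge54n^2$, the right side of (2) is therefore at least $q^{n-1}y/2$. Otherwise $1/(2n)\ge y/(6000n^5)$. By Theorem 3 in the first case and Lemma 2 in the second, $q$ is sufficient whenever

$$q^{n-1}y\ge6000\,n^5K.\tag{5}$$

Choose an absolute constant $c\ge2$ with $c^{n-1}\ge12000\,n^6$ for all $n\ge3$, and let $q:=\lceil cQ\rceil$. Then $q^{n-1}\ge4K/(1+\log_2K)\ge\sqrt K$, so $y\ge(1+\log_AK)/(2n)$. Hence $q^{n-1}y\ge c^{n-1}K/(2n)$, which implies (5). We may take $C=c+1$. ■

*Proof of Theorem 1(c):* The case $A\ge K$ follows from Theorems 2 and 4.

Let $A=K^{o(1)}$ and $q_0:=((n-1)K/\log_AK)^{1/(n-1)}$. For $q=\Theta(q_0)$ we have

$$\log_Aq\sim\frac{\log_AK}{n-1}\to\infty,\qquad\log_A\big(A\lceil\log_2q\rceil\big)=o(\log_Aq).$$

So the first bound in Theorem 2 and the right side of (2) both equal $(1+o(1))(q/q_0)^{n-1}K$. For every fixed $0<\varepsilon<1$ and large $K$, the size $\lceil(1+\varepsilon)q_0\rceil$ is therefore sufficient, and $\lfloor(1-\varepsilon)q_0\rfloor$ is not. ■

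## 5 Discussion

Theorem 1(a) amends two statements of [3]. First, Theorem 2 there is too small by one for two agents under the dynamics (1). Its argument lets an agent decode $s_t$ from a message and $f_i(s_t)$. When the agent composes its next message, however, it holds $f_i(s_{t+1})$ instead. The two sides of $G_i$ account for these two uses of a message.

Second, Corollary 2 of [3] replaces $K$ by the number of different optimal actions per observation, which is at most $A$. No bound in terms of $A$ alone is possible. For each fixed $n$, our Theorem 2 shows that $q^*(n,K,2)\to\infty$ as $K\to\infty$.

The model in [3] also allows a finite horizon, with rewards summed over $t=0,\dots,T$. The next fact explains why we have taken the horizon to be infinite.

**Fact 1.** *There is a fully observable two-state problem in which, for horizon $T$, every optimal joint policy on SLM with $q$ messages per agent has $q^n\ge T+1$.*

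*Proof:* Let $\gamma=1/2$. In the initial state, one joint action gives reward 1 and stays there. Every other joint action gives reward $5/4$ and leads to an absorbing state of reward 0. An optimal run stays until time $T$ and then leaves. If $\boldsymbol m_t=\boldsymbol m_{t'}$ for some $t<t'\le T$, the policy would already leave at time $T-(t'-t)$. So the $T+1$ joint messages are distinct. ■

Our upper bounds do hold for a finite horizon if $K$ instead bounds the number of times an agent has the same observation along an optimal run. It suffices to regard the times $0,\dots,T$ as distinct states, with the last one absorbing.

Finally, Theorems 3 and 4 are asymptotic in nature, and we have not optimized their error terms. For moderate $K$, Lemma 2 is the more useful bound. For $n\ge3$ it gives $\lceil\sqrt6\,K^{1/(n-1)}\rceil$ messages by a greedy procedure.

## 6 Conclusions and Future Work

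We determined the size of message set that SLM needs in deterministic Dec-POMDP-Com models, exactly for two agents and up to an absolute constant for all larger teams. For a fixed team of three or more agents, we also found the leading constant when $A=K^{o(1)}$ and when $A\ge K$.

The leading constant for $A=K^\beta$ with $0<\beta<1$ remains open. So do the extension to stochastic transitions raised in [3], and the question of whether a learning algorithm can find codes of nearly minimum size.
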